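# Nested Variable Disaggregation in Planar Network Flow Problems with Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider network flow problems in which each arc has a capacity and its own nondecreasing, possibly non-convex, piecewise linear cost. Demands, capacities and breakpoints are integers. On general networks, standard complexity assumptions rule out polylogarithmic approximation, even for one origin and one destination. We show that planarity removes this obstacle.

For one commodity with any number of origins and destinations on a directed planar network of size $n$, a randomized quasi-polynomial-time algorithm finds a flow whose cost is within a factor $O(\log^4 n\log T)$ of optimal, where $T$ is the total demand. The flow meets every demand and respects every capacity. In polynomial time, the factor is $O(n^\varepsilon\log T)$ for any fixed $\varepsilon>0$. The algorithm rounds the linear programming relaxation of a model that applies variable disaggregation recursively.

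For undirected planar networks with many origin-destination commodities, we serve an inverse polylogarithmic fraction of every demand at polylogarithmic times the optimal cost, in randomized quasi-polynomial time.

**Keywords:** planar networks, non-convex piecewise linear costs, capacitated fixed-charge flows, variable disaggregation, approximation algorithms.

## 1 Introduction

The cost of using a transportation or communication link often combines fixed charges, volume discounts and congestion. The first two reward consolidating flow, while congestion and capacities limit how much can be consolidated. Croxton, Gendron and Magnanti [10] studied a generic model that includes all these effects. Given a directed network $G=(V,A)$ with incidence matrix $N$, commodities $K$, supply vectors $d^k$ and capacities $u_a$, the problem is

$$\min\ g(x)=\sum_{a\in A}g_a(x_a)\tag{1}$$

subject to:

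$$Nx^k=d^k,\quad x^k\ge 0,\qquad k\in K,\tag{2}$$

$$x_a=\sum_{k\in K}x_a^k\le u_a,\qquad a\in A.\tag{3}$$

We assume throughout that each $g_a$ is piecewise linear, lower semi-continuous and nondecreasing, with $g_a(0)=0$. Supplies, capacities and breakpoints are integers, and the problem is feasible. We write $n=|V|+|A|$, let $T$ be the total demand, and let $Z^*$ be the optimal value. Inside $O(\cdot)$, $\log z$ means $\max\{1,\log_2 z\}$.

With one commodity, some optimal flow is integral. Indeed, given an optimal $x$, restrict each arc flow to $[\lfloor x_a\rfloor,\lceil x_a\rceil]$ and replace $g_a$ by the affine function that agrees with it inside this interval. The resulting linear problem has an integral optimum, whose true cost is no larger by lower semi-continuity.

The *extended model* of [10] has a binary variable $y_a^s$ for each segment $s$ of each cost function. It splits the flow by commodity and segment, and imposes the forcing constraints $x_a^{ks}\le M_a^ky_a^s$, where $M_a^k$ bounds the flow of commodity $k$. Its linear programming (LP) relaxation replaces each arc cost by its lower convex envelope in the space of commodity flows. This is the best convex approximation available on a single arc, but it can be poor on a very simple network.

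Suppose that $m$ units must travel over $m$ parallel two-arc paths, with all capacities equal to $m$. The first arc of each path costs nothing up to one unit and costs $m$ beyond that. The second has a fixed cost of 1. The relaxation sends one unit on each path and pays $1/m$ for each second arc, for a total of 1. Yet sending only $q\le m$ units costs at least $q$. The relaxation grants the second arcs a discount for volumes that cannot reach them cheaply.

The question behind [10] therefore remains: can disaggregation give provably good bounds and solutions for general non-convex costs? On arbitrary networks, the hardness results reviewed in Section 2 stand in the way. We give a positive answer for planar networks.

Our *nested model* follows groups of flow as they split and rejoin, and gives every group its own forcing constraints. An integer $h\ge1$ controls the depth of the nesting. For one commodity on a directed planar network, we obtain a feasible flow whose cost is within a factor

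$$\rho=O\!\left(h^2n^{2/h}\log^2 n\,\log T\right)\tag{4}$$

of optimal, in expected time $n^{O(h)}$ times a polynomial in the input length. Taking $h=\lceil\log_2 n\rceil$ gives $\rho=O(\log^4n\log T)$, and taking $h=\lceil 3/\varepsilon\rceil$ gives $\rho=O(n^\varepsilon\log T)$ in polynomial time.

For undirected planar networks in which each commodity has one origin and one destination, we serve a fraction $1/\lambda$ of every demand at cost at most $\lambda\rho Z^*$, where $\lambda=O(\log^2|K|\log T)$.

Section 2 reviews earlier work. Section 3 defines the nested model and shows how to round it. Section 4 establishes two structural properties of planar flows, on which the results rest. Sections 5 and 6 treat single-commodity and multi-commodity problems, and Section 7 concludes.

## 2 Prior Literature

The capacitated fixed-charge problem is a special case of (1)–(3). For one origin and one destination, Even, Kortsarz and Slany [13] show that it cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms. Chakrabarty, Krishnaswamy, Li and Narayanan [5] prove the same type of hardness for undirected networks. Carr, Fleischer, Leung and Phillips [4] obtain a ratio governed by the number of edges in a largest minimal cut, which can be linear in $n$ on planar networks. Krumke et al. [22] give an approximation scheme for series-parallel networks. We know of no earlier subpolynomial ratio for planar networks, even with one origin, one destination, polynomially bounded $T$ and quasi-polynomial time.

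More is known about planar networks without capacities. Erickson, Monma and Veinott [12] solve the concave case when the terminals lie on a bounded number of faces. Friggstad and Mousavi [14] give a polynomial-time logarithmic approximation for directed Steiner trees. Chekuri and Jain [8] and Hershkowitz et al. [18] treat length-constrained problems. In all these settings a purchased path can carry any amount of flow.

On undirected networks, Gholami and Hajiaghayi [16] obtain an $O(\log|K|)$ ratio for non-uniform buy-at-bulk costs. When costs also exhibit diseconomies of scale, polylogarithmic ratios are known if all edges, or all nodes, have the same cost function up to scaling [1, 2, 21]. For heterogeneous costs $\sigma_a+\xi_ax^\alpha$, the ratios of Emek et al. [11] and of Nagarajan and Wang [24] grow with $\max_a(\sigma_a/\xi_a)^{1/\alpha}$.

We borrow several techniques.

- The nested model uses disjunctive programming [3] and the polyhedral description of dynamic programs [23]. Its rounding follows Garg, Konjevod and Ravi [15], with an exponential moment argument of the kind used by Guo et al. [17] for degree-bounded Steiner trees.
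- Greedy augmentation with a trade-off between depth and ratio comes from Charikar et al. [6]. Junction structures come from Chekuri et al. [7].
- Non-crossing path decompositions are classical, and the sampling in Section 4.2 is in the style of Clarkson and Shor [9].
- Section 6 adapts the cut-matching game [20] and its entropy potential [19]. Krishnaswamy et al. [21] also use repeated single-sink problems to solve a multi-commodity design problem.

The main new ingredients are Theorems 3 and 5.

## 3 The Nested Model

Sections 3 to 5 use only the values of the costs at integers. In these sections, $g_a$ may be any nondecreasing function on $\{0,\dots,u_a\}$ with $g_a(0)=0$ that can be evaluated in polynomial time, and optimal values refer to integral flows. We set

$$b=\lceil n^{1/h}\rceil\ge2,\qquad H=4h+8.$$

We formulate the following *rooted problem*. Given a node $r$, an integer $1\le q\le 4n$ and integers $D_v\ge0$, send $q$ units from $r$ so that each node $v$, including $r$, absorbs at most $D_v$. Let $Z(q)$ be the minimum cost. Section 5 reduces the general single-commodity problem to this one.

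### 3.1 The Formulation

A *port* is a vector $i\,\mathbf e_v$, where $\mathbf e_v$ is the unit vector of node $v$ and $i\in\{0,\dots,q\}$. A *type* is a pair $(P,P')$ of ports, which describes the flow entering and leaving part of a solution. A *plan* is a tree whose nodes have types. Its leaves have costs and consume *resources*, and are of two kinds.

- A *shipment* consists of an arc $a=(v,w)$, an integer $s\ge0$ with $2^s\le\min\{u_a,q\}$, and an integer amount $1\le i\le\min\{2^{s+1},q\}$. Its type is $(i\,\mathbf e_v,i\,\mathbf e_w)$. It costs $g_a(2^s)$ and consumes $i/2^{s+1}$ of the resource $(a,s)$.
- A *delivery* at $v$ has type $(i\,\mathbf e_v,j\,\mathbf e_v)$ with $0\le i-j\le D_v$. It costs nothing and consumes $(i-j)/D_v$ of the resource $v$, or nothing if $i=j$.

An internal node of type $(P,P')$, with children of types $(P_1,P_1'),\dots,(P_k,P_k')$, is also of one of two kinds.

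- In a *series* node, $P_1=P$, $P_k'=P'$, and $P_j'=P_{j+1}$ for $j<k$.
- In a *parallel* node, $\sum_jP_j=P$ and $\sum_jP_j'=P'$.

The cost and consumption of a plan are the sums over its leaves. By induction, the shipments of a plan of type $(P,P')$ form a flow whose net outflow is $P-P'$ minus the amounts delivered.

A plan is *admissible* if it has type $(q\,\mathbf e_r,0)$, height at most $H$, at most $2b$ children per node, and consumption at most 1 of every resource.

For each type $(P,P')$, we encode the possible top nodes of a plan as the source-to-sink paths of an acyclic *choice network*. It has three parts.

1. For each leaf of this type, an arc from source to sink is labeled with that leaf.
2. The series part has states $(k,Q)$, where $0\le k\le2b$ and $Q$ is a port. The arc from $(k,Q)$ to $(k+1,Q')$ is labeled with the type $(Q,Q')$. Paths start at $(0,P)$ and finish at any $(k,P')$ with $k\ge1$.
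3. The parallel part has states $(k,Q,Q')$, where $0\le k\le 2b$ and the ports $Q,Q'$ record partial sums. An arc increases $k$ by one and is labeled with the type that it adds. Paths start at $(0,0,0)$ and finish at any $(k,P,P')$ with $k\ge1$.

Unlabeled arcs connect the starting and finishing states to the source and sink. The network has $n^{O(1)}$ arcs, and each path has at most $2b$ labeled arcs.

We now define, recursively, a *block* of a given type and height $t$. It has a weight variable $y$, a cost variable $c$, a consumption vector $z$, and the constraints

$$(y_e)\text{ is a nonnegative flow of value }y\text{ in the choice network},\tag{5}$$

$$c=\sum_ec_e,\qquad z=\sum_ez_e,\tag{6}$$

$$z\le y\,\mathbf 1.\tag{7}$$

The sums run over labeled arcs. If $e$ is labeled with a leaf, then $(c_e,z_e)$ is $y_e$ times the cost and consumption of that leaf. If $e$ is labeled with a type, then $(y_e,c_e,z_e)$ are the variables of a separate block of that type and of height $t-1$. For $t=0$, we keep only the first part of the choice network.

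The *nested model* minimizes $c$ over the block of type $(q\,\mathbf e_r,0)$ and height $H$, with $y=1$. Its size is $n^{O(h)}$, and we denote its LP value by $Z_N(q)$. Every admissible plan gives a solution of the same cost with weights in $\{0,1\}$.

Constraints (7) play the role of the forcing constraints. They require the capacities to hold conditionally on every choice made higher in the plan.

### 3.2 The Rounding Property

The following result does not require planarity.

**Proposition 1** *For some $\beta=O(bh\log n)$ with $\beta\ge 1$, the following holds. If the nested model is feasible, we can find, in expected time polynomial in its encoding length, an integer vector $0\le\bar u\le u$ such that:*

1. *$g(\bar u)\le2Z_N(q)$;*
2. *some fractional flow $x\le\bar u$ sends $q/\beta$ units from $r$, with each node $v$ absorbing at most $D_v$.*

**Proof:** Take an optimal LP solution and sample a plan from the top down. In a block of weight $y>0$, use a path decomposition of (5) to select a path that contains each arc $e$ with probability $y_e/y$. Then continue independently in the blocks on this path. By induction, the plan sampled from a block has expected cost $c/y$.

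Fix a resource. For a block, let $X$ be the consumption of this resource by the sampled plan, and let $\mu\le1$ be the corresponding entry of $z/y$. Put

$$\theta_t=\frac1{2b(H+2-t)},\qquad 0\le t\le H+1.$$

We claim that a block of height $t$ satisfies

$$\mathbb E\,e^{\theta_0X}\le e^{\theta_{t+1}\mu}.\tag{8}$$

Define $X_e$ and $\mu_e$ in the same way for each labeled arc $e$ of positive weight. Then $\mu_e\le1$ and $\mathbb E\,e^{\theta_0X_e}\le e^{\theta_t\mu_e}$. This is immediate for a leaf, and follows from (7) and induction for a type.

Let $S$ be the sum of the $\mu_e$ on the selected path, so that $S\le2b$ and $\mathbb ES=\mu$. By independence and the inequality $e^z\le1+z/(1-z)$ for $0\le z<1$,

$$\mathbb E\,e^{\theta_0X}\le\mathbb E\,e^{\theta_tS}\le1+\frac{\theta_t\mu}{1-2b\theta_t}=1+\theta_{t+1}\mu.$$

This proves (8).

At the top block, the right side of (8) is at most $e$. Let $M=O(n\log n)$ be the number of resources, and let $\beta_0=(1+\ln4M)/\theta_0$. By Markov's inequality, some consumption exceeds $\beta_0$ with probability at most $1/4$, and the cost exceeds $2Z_N(q)$ with probability at most $1/2$. We sample until neither event occurs.

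Set $\bar u_a=2^s$ for the largest $s$ used by a shipment on arc $a$, and $\bar u_a=0$ if there is none. Then $g(\bar u)$ is at most the cost of the plan. The plan sends at most

$$\beta_0\sum_{2^s\le\bar u_a}2^{s+1}\le4\beta_0\bar u_a$$

units over $a$, and delivers at most $\beta_0D_v$ at $v$. Dividing its flow by $\beta=4\beta_0$ completes the proof. ■

## 4 The Structure of Planar Flows

Let $x$ be an integral single-commodity flow on a plane network. Since costs are nondecreasing, we may cancel directed cycles and assume that $x$ is acyclic.

Draw each node as a small disk and each arc $a$ as $x_a$ parallel strands. On the boundary of each disk, repeatedly select an incoming and an outgoing strand that are consecutive among the unmatched strands, and join them by a chord. These chords do not cross. The strands left over at a node are all incoming or all outgoing, and account for its net demand or supply.

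We obtain pairwise disjoint curves, which we call *threads*. Each thread follows a simple directed path and carries one unit from an origin to a destination.

Across each arc with positive flow, draw a short segment, its *gate*, that crosses every strand of that arc once. Gates are disjoint from each other, from the disks, and from the strands of other arcs.

### 4.1 The Nesting Property

Suppose that $x$ solves the rooted problem. By acyclicity, no flow enters $r$, and all threads start on the boundary of its disk. We represent a unit absorbed at $r$ by a thread consisting of one boundary point. Number the threads $1,\dots,q$ around the disk.

Consider the threads that cross a given gate. Their initial parts are disjoint and reach the gate from the same side. On the sphere, these parts cross the annulus between the disk of $r$ and a thin rectangle just beyond the gate. They therefore meet both boundaries of the annulus in the same cyclic order.

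Hence we can cut the gate into at most two disjoint pieces, along each of which the thread numbers are monotone. In this subsection, we regard these pieces as separate gates.

Let $B_\gamma$ be the set of threads crossing gate $\gamma$. Order the gates by a topological order of the tails of their arcs, breaking ties arbitrarily. Every thread then meets its gates in increasing order.

For an interval $I$ of thread numbers, we say that $\gamma$ *spans* $I$ if

$$\min B_\gamma<\min I\quad\text{and}\quad\max I<\max B_\gamma.$$

We say that $\gamma$ *covers* $I$ if $B_\gamma\cap I\ne\emptyset$ and either $\gamma$ spans $I$ or $|I|=1$.

The set $B_\gamma$ need not be an interval, because threads can end along the way. The next lemma supplies the structure we need.

**Lemma 2** *If $\gamma$ and $\gamma'$ both cover $I$, and $\gamma$ precedes $\gamma'$, then $B_{\gamma'}\cap I\subseteq B_\gamma\cap I$.*

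**Proof:** This is clear if $|I|=1$. Otherwise, suppose that $p'\in I$ crosses $\gamma'$ but not $\gamma$. Since $\gamma$ spans $I$, there are consecutive members $p_1<p_2$ of $B_\gamma$ with $p_1<p'<p_2$. They are adjacent along $\gamma$.

Form a simple closed curve $C$ from the initial parts of $p_1$ and $p_2$ up to $\gamma$, the part of $\gamma$ between them, and a chord of the disk of $r$. No other thread meets $C$. The threads numbered strictly between $p_1$ and $p_2$ therefore lie on one side of $C$, and those numbered outside $[p_1,p_2]$ lie on the other.

Choose $p\in B_\gamma\cap I$. Either $p\le p_1$ or $p\ge p_2$. Since $\gamma'$ spans $I$, it meets a thread numbered below $p$ and one numbered above $p$. At least one of these is outside $[p_1,p_2]$. As $\gamma'$ also meets $p'$, it must meet $C$.

It can do so only on the initial part of $p_1$ or $p_2$. Then $\gamma'$ precedes $\gamma$, a contradiction. ■

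**Theorem 3** *On a planar network, a feasible rooted problem has an admissible plan of cost at most $4b(h+2)Z(q)$.*

**Proof:** Let $x$ be an optimal acyclic flow. Split $\{1,\dots,q\}$ into $\min\{b,q\}$ intervals of nearly equal size, and continue recursively down to singletons. Since $q\le4n\le b^{h+2}$, this hierarchy has depth at most $\ell=h+2$.

Introduce an initial symbol $o$, which all threads cross on arriving at $r$, and a final symbol $\infty$, which no thread crosses. For each interval $I$ of the hierarchy, let $L(I)$ be the list consisting of $o$, the gates covering $I$ in order, and $\infty$. By Lemma 2, the sets $B_\gamma\cap I$ decrease along this list.

For $\gamma$ before $\gamma'$ in $L(I)$, define a family of paths $\Phi(I,\gamma,\gamma')$ as follows. For each thread of $B_\gamma\cap I$, take its part after the arc of $\gamma$, and stop it just before the arc of $\gamma'$ if it crosses $\gamma'$. This family has a type: $|B_\gamma\cap I|$ units enter at the head of $\gamma$, and $|B_{\gamma'}\cap I|$ units leave at the tail of $\gamma'$. The whole flow is $\Phi(\{1,\dots,q\},o,\infty)$.

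*Construction.* Let $\gamma=\gamma_0,\gamma_1,\dots,\gamma_k=\gamma'$ be the entries of $L(I)$ from $\gamma$ to $\gamma'$. Each thread of $B_\gamma\cap I$ crosses an initial segment of them. We can therefore represent $\Phi(I,\gamma,\gamma')$ by a series node. Its children alternate between the families $\Phi(I,\gamma_{j-1},\gamma_j)$ and, for $0<j<k$, shipments of $|B_{\gamma_j}\cap I|$ units on the arc of $\gamma_j$. Every shipment on arc $a$ uses $s=\lfloor\log_2x_a\rfloor$.

It remains to represent $\Phi(I,\gamma_{j-1},\gamma_j)$. There are two cases.

1. If $|I|=1$, then $L(I)$ lists every gate of the thread, so the family contains no arc. It is a delivery that either passes the unit on or absorbs it.
2. If $|I|>1$, we use a parallel node. It has a child $\Phi(J,\gamma_{j-1},\gamma_j)$ for each child interval $J$ that meets $B_{\gamma_{j-1}}$, with $\gamma_j$ replaced by $\infty$ if $B_{\gamma_j}\cap J=\emptyset$. These families are defined because a gate that spans $I$ also spans $J$.

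Every crossing of a gate by a thread belongs to exactly one shipment. Thus the consumption on arc $a$ is $x_a/2^{s+1}\le1$. The deliveries are those of $x$, so their consumption is also at most 1.

*Cost.* A gate $\gamma$ yields at most one shipment for each interval $J$. Suppose that it yields one, and that $J$ has a parent $I$. We claim that $\gamma$ does not cover $I$.

The shipment lies within some $\Phi(I,\gamma_{j-1},\gamma_j)$, where $\gamma_{j-1}$ and $\gamma_j$ are consecutive in $L(I)$. The paths of this family cross no gate of $L(I)$: they start after $\gamma_{j-1}$, and a thread that misses $\gamma_j$ misses all later entries. This proves the claim.

So $I$ meets $B_\gamma$ but is not spanned by $\gamma$, and hence contains $\min B_\gamma$ or $\max B_\gamma$. At most $2\ell$ non-singleton intervals have this property, and each has at most $b$ children. If the root interval yields a shipment for $\gamma$, it is the only one. Each gate therefore yields at most $2b\ell$ shipments, and each arc at most $4b\ell$. Each shipment on $a$ costs $g_a(2^s)\le g_a(x_a)$.

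*Height.* The plan has height at most $2\ell+1$, and parallel nodes have at most $b$ children. Each leaf can be charged to a distinct visit of a thread to an arc or a node, so there are at most $2qn\le b^{2h+3}$ leaves.

Series nodes may still have too many children. Consider one with $W$ leaves below it, and lay its children along $[0,W]$ with lengths equal to their numbers of leaves. For each $j=1,\dots,b-1$, mark a child containing the point $jW/b$. Put each maximal run of unmarked children under a new series node, and treat the new nodes recursively.

Every node now has at most $2b-1$ children. A new node has at most $1/b$ times as many leaves as its parent, so any path from the root contains at most $2h+3$ new nodes. The height is at most $(2\ell+1)+(2h+3)=H$. ■

Together with Proposition 1 and the integrality of maximum flows, this gives the following bound. The example in Section 1 shows that the extended model has no comparable guarantee.

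**Corollary 4** *On a planar network, a feasible rooted problem satisfies*

$$\tfrac12Z(\lceil q/\beta\rceil)\le Z_N(q)\le4b(h+2)Z(q).$$

### 4.2 The Junction Property

We now allow many origins. We show that some set of threads through a common arc is nearly as economical as the entire flow. For a set $F$ of threads, let $x^F$ be the flow that they carry. In this subsection, each arc has a single gate.

**Theorem 5** *Let $x$ be an acyclic integral flow on a planar network, with $T\ge1$ threads. There is a nonempty set $F$ of threads, all using a common arc, such that*

$$\frac{g(x^F)}{|F|}\le10^4(1+\log_2T)\,\frac{g(x)}T.$$

**Proof:** We form groups of threads, and then discard threads until each arc meets a bounded number of groups.

*Forming groups.* Repeatedly choose a gate crossed by the largest number of remaining threads, and remove these threads as a *group*. Call the gate the *junction* of the group.

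For some power of two $k$, the groups whose sizes lie in $[k,2k)$ contain a total of $W\ge T/(1+\log_2T)$ threads. Keep only these groups, and let $m\le W/k$ be their number. When the first of them was chosen, all $W$ threads were still present. Hence every gate is crossed by fewer than $2k$ of these threads.

*Separating groups.* A junction is crossed by at least $k$ threads of its own group, and thus by fewer threads from other groups than from its own. Select each group independently with probability $1/2$. Retain a thread if its group is selected and it crosses the junction of no other selected group.

The expected number retained is at least $W/2-W/4$. Fix a selection that retains at least $W/4$ threads, and ignore all other threads from now on.

*Thinning.* Suppose that some gate is crossed by threads from at least $1152=3\cdot384$ groups. This gate is not the junction of a selected group. Choose 1152 of its threads from distinct groups, and divide them, in order along the gate, into 384 triples.

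The segments of the gate spanned by these triples are disjoint. One of them is therefore crossed by at most $\kappa=2k/384$ threads, counting all threads that were present before thinning began. Record this segment and its triple as an *item*, and discard the three threads. Repeat until no such gate remains.

Let $t$ be the number of items. We claim that $t\le8m\kappa$. Assume that $t>0$, so that $\kappa\ge3$. Sample each item independently with probability $1/(2\kappa)$. Call a sampled item *clean* if its segment is crossed by no thread in the triple of another sampled item. The triples are disjoint, so each item is clean with probability at least $1/(4\kappa)$.

The segments of clean items are pairwise disjoint. Indeed, if two overlapped, one would contain an endpoint of the other, and that endpoint lies on a thread of the other's triple.

Join each clean segment to the junctions of its three groups, along the threads of its triple. These curves are pairwise disjoint, and they meet clean segments and selected junctions only at their ends. Contracting the segments and junctions to points gives a simple planar bipartite graph.

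If there are $t'$ clean items, this graph has $3t'$ edges and at most $t'+m$ vertices. Euler's formula gives $3t'\le2(t'+m)$, that is, $t'\le2m$. Taking expectations proves the claim.

Thinning thus discards at most $24m\kappa=mk/8\le W/8$ threads. The final groups $F_1,F_2,\dots$ contain at least $W/8$ threads, and each arc is used by fewer than 1152 of these groups. Since costs are nondecreasing,

$$\sum_ig(x^{F_i})\le1152\,g(x).$$

Some nonempty group therefore has cost per thread at most $9216\,g(x)/W$. ■

## 5 Single-Commodity Problems

It is convenient to solve a slightly more general problem. Given an integer vector $d$, a *partial flow* is a flow $0\le x\le u$ in which each node with $d_v>0$ supplies between 0 and $d_v$, each node with $d_v<0$ absorbs between 0 and $-d_v$, and all other nodes conserve flow. Its *value* is the total amount supplied.

The *quota problem* asks for a cheapest partial flow of a given integer value $T$. It includes (1)–(3) with one commodity.

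**Proposition 6** *Consider a feasible quota problem on a planar network, with $T\ge1$ and optimal value $Z^*$. In expected time $n^{O(h)}$ times a polynomial in the input length, we can find an integral partial flow of value $t$, with $T/(4n)\le t\le T$, whose cost is at most*

$$O(b^2h^2\log^2n)\,\frac tT\,Z^*.$$

**Proof:** Let $\delta=\max\{1,\lfloor T/(2n)\rfloor\}$, so that $T/\delta\le4n$. Measure flow in units of $\delta$, rounding capacities, supplies and demands down. Sending $i$ of these units on arc $a$ costs $g_a(\delta i)$.

An optimal acyclic flow decomposes into at most $n$ paths with integer amounts. Rounding these amounts down to multiples of $\delta$ loses at most $n(\delta-1)\le T/2$. The scaled network thus has an acyclic integral partial flow of cost at most $Z^*$ and of value between $T/(2\delta)$ and $T/\delta$.

Theorem 5 gives a number $q\le T/\delta$ of its threads, all passing through some node $r$, whose cost is $O(\log n)\,q\delta Z^*/T$. Their parts after $r$ are feasible for the rooted problem whose bounds $D_v$ are the demands. Their parts before $r$ are feasible for the rooted problem in the reversed network whose bounds are the supplies. By Theorem 3, the values $Z_N^+$ and $Z_N^-$ of the two nested models satisfy

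$$\frac{Z_N^++Z_N^-}q\le O(bh\log n)\,\frac{\delta Z^*}T.\tag{9}$$

The algorithm solves both models for every node $r$ and every $1\le q\le T/\delta$, and selects the pair that minimizes the left side of (9). It then applies Proposition 1 to both models, obtaining $\bar u^+$ and $\bar u^-$. Their componentwise maximum $\bar u$ satisfies $g(\bar u)\le2(Z_N^++Z_N^-)$.

The average of the flow into $r$ and the flow out of $r$ is a partial flow of value $q/(2\beta)$ within the capacities $\bar u$. A maximum flow computation therefore gives an integral partial flow of value $\lceil q/(2\beta)\rceil$ within $\bar u$.

In the original units, its value $t$ satisfies $\delta\le t\le T$ and $q\delta\le2\beta t$. The cost bound follows from (9) and $\beta=O(bh\log n)$. ■

Proposition 6 serves only part of the demand. However, it applies to directed networks, and so to residual networks. This allows us to serve the rest without exceeding any capacity.

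**Theorem 7** *For every integer $h\ge1$, there is a randomized algorithm for feasible single-commodity problems, and more generally quota problems, on directed planar networks with nondecreasing costs and integer data. It returns a feasible integral flow of cost at most $\rho Z^*$, where*

$$\rho=O\!\left(h^2n^{2/h}\log^2n\,\log T\right).$$

*Its expected running time is $n^{O(h)}$ times a polynomial in the input length.*

**Proof:** We maintain an integral partial flow $x$, initially zero, of value $T-T'$. Its residual network has the remaining supplies and demands, and two arcs for each $a\in A$:

- a forward arc with capacity $u_a-x_a$ and cost function $i\mapsto g_a(x_a+i)-g_a(x_a)$;
- a backward arc with capacity $x_a$ and zero cost.

This network is planar, has size at most $2n$, and has nondecreasing costs.

Let $x^*$ be optimal. After we add a super-source and a super-sink, $x^*-x$ is a residual flow of value $T'$. Decompose it into simple paths and cycles, and keep $T'$ units on source-to-sink paths. We obtain a partial flow in the residual network that uses each forward arc for at most $\max\{0,x_a^*-x_a\}$ units. Its cost is therefore at most $Z^*$.

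Apply Proposition 6 to the residual problem with quota $T'$, and augment $x$ by the resulting flow of value $t$. By monotonicity, $g(x)$ increases by at most the residual cost, which is $O(b^2h^2\log^2n)(t/T')Z^*$.

Since $t\ge T'/(8n)$, we reach $T'=0$ after $O(n\log T)$ iterations. The ratios $t/T'$ sum to at most $1+1/2+\dots+1/T$. ■

The guarantee extends to a planar network overlaid with a few hubs that may be connected arbitrarily.

**Corollary 8** *Suppose that we are given $k\ge1$ nodes whose deletion makes the network planar. Then Theorem 7 holds with ratio $O(k^3\rho\log T)$.*

**Proof:** Call these nodes, the super-source and the super-sink *hubs*. At each iteration, cut the residual paths from the preceding proof at the hubs. The pieces define a flow of value $T'$ on the complete directed graph of the $k+2$ hubs. Some source-to-sink path in this graph carries at least $t=\lceil T'/(k+2)^2\rceil$ on each of its arcs.

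Sending $t$ units from hub $v$ to hub $w$ without visiting another hub is a planar quota problem. To obtain it, delete the hubs, keeping only those of their arcs that leave $v$ or enter $w$ and touch no other hub. Give each arc leaving $v$ its own tail with supply $t$, and each arc entering $w$ its own head with demand $t$.

Apply Theorem 7 to each feasible problem of this kind, and choose a cheapest source-to-sink sequence of hubs. Its flows have total cost $O(k\rho)Z^*$. Every source-sink cut separates some consecutive pair in the sequence, so the componentwise maximum of these flows supports an augmentation of value $t$. After $O(k^2\log T)$ augmentations, the quota is met. ■

## 6 Multi-Commodity Problems

We now consider undirected planar networks. The cost and capacity of an edge apply to its total flow in both directions. Each commodity has one origin, one destination and an integer demand, and flows may be fractional. A commodity with one origin and several destinations can be disaggregated by destination, as in [10].

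Theorem 7 applies to undirected single-commodity problems: we replace each edge by two opposite arcs and cancel opposing flows. We now show that a few such problems suffice to connect many origins to their own destinations.

**Proposition 9** *Suppose that $m$ origin-destination pairs, each with the same integer demand $\delta$ and with $m\delta\le T$, can be routed together at cost at most $Z^*$. With $R=O(\log^2m)$ calls to Theorem 7, we can find edge flow vectors $x^1,\dots,x^R\le u$, each of cost at most $\rho Z^*$, and a routing of at least half of the pairs within the capacities $2\sum_tx^t$.*

**Proof:** Call the $2m$ ends of the pairs *tokens*. Each token $i$ holds a probability distribution $p_i$ on the tokens, initially concentrated on $i$. We maintain the following invariant: the sum of the vectors found so far suffices to send $\delta p_i(j)$ from $i$ to $j$, simultaneously for all $i$ and $j$.

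Let $\psi_i=\sqrt{p_i}$, taken componentwise, which is a Euclidean unit vector. Call a pair $\{i,i'\}$ *close* if $\|\psi_i-\psi_{i'}\|\le1/2$. For such a pair, the Cauchy–Schwarz inequality gives $\|p_i-p_{i'}\|_1\le1$, and hence

$$\sum_j\min\{p_i(j),p_{i'}(j)\}\ge\tfrac12.$$

We can then send $\delta/2$ from $i$ to $i'$ by following the paths of $i$ forward and those of $i'$ backward. Thus we are done once half of the pairs are close.

Otherwise, draw a standard Gaussian vector $\omega$ and set $\pi_i=\omega\cdot\psi_i$. For a suitable constant $C$, with probability at least $1/2$,

$$\sum_{\text{pairs}}|\pi_i-\pi_{i'}|\ge\frac m{32},\qquad|\pi_i-\pi_j|\le C\sqrt{\ln2m}\,\|\psi_i-\psi_j\|\quad\text{for all }i,j.\tag{10}$$

Indeed, a pair that is not close has $|\pi_i-\pi_{i'}|<1/8$ with probability at most $1/5$. By Markov's inequality, the first condition therefore fails with probability at most $2/5$. By the Gaussian tail bound, the second fails with probability at most $1/10$. We redraw until (10) holds. Small rounding errors in the $\pi_i$ affect only the constants below.

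In each pair, give a supply of $\delta$ to the token with the larger $\pi_i$ and a demand of $\delta$ to the other. Reversing some commodities in the assumed routing shows that this single-commodity problem has a solution of cost at most $Z^*$. Theorem 7 gives the next vector $x^t$.

A path decomposition of this flow sends amounts $\delta M_{ij}$ from supply tokens $i$ to demand tokens $j$, with empty paths allowed between tokens at the same node. Extend $M$ to a symmetric, doubly stochastic matrix, and update

$$p_i\leftarrow\tfrac12p_i+\tfrac12\sum_jM_{ij}p_j.$$

The invariant is preserved. Each token first sends half of its flow according to $M$, which fits within $x^t$. Every token then holds $\delta$ units again and forwards them as before.

To bound the number of rounds, note that

$$\sum_{i\text{ supply}}\ \sum_{j\text{ demand}}M_{ij}(\pi_i-\pi_j)=\sum_{\text{pairs}}|\pi_i-\pi_{i'}|.$$

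By (10) and the Cauchy–Schwarz inequality,

$$\sum_{i,j}M_{ij}\|\psi_i-\psi_j\|^2=\Omega(m/\ln2m).\tag{11}$$

Let $\operatorname{Ent}$ denote entropy. The inequality $-\ln z\ge1-z$ shows that the relative entropy of $p$ with respect to $\bar p$ is at least $\|\sqrt p-\sqrt{\bar p}\|^2$. For $\bar p=(p+p')/2$, it follows that

$$\operatorname{Ent}(\bar p)-\frac{\operatorname{Ent}(p)+\operatorname{Ent}(p')}2\ge\frac{\|\sqrt p-\sqrt{\bar p}\|^2+\|\sqrt{p'}-\sqrt{\bar p}\|^2}2\ge\frac{\|\sqrt p-\sqrt{p'}\|^2}4.$$

By concavity, each update therefore increases $\sum_i\operatorname{Ent}(p_i)$ by at least one quarter of the left side of (11). This sum starts at zero and never exceeds $2m\ln2m$, so there are $O(\log^2m)$ rounds. ■

**Theorem 10** *Consider a feasible problem on an undirected planar network with nondecreasing piecewise linear costs and integer data, in which each commodity has one origin and one destination. For some $\lambda=O(\log^2|K|\log T)$, we can find a flow that respects all capacities, serves a fraction $1/\lambda$ of every demand, and costs at most $\lambda\rho Z^*$. The expected running time is $n^{O(h)}$ times a polynomial in the input length.*

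**Proof:** Let $T'$ be the total demand not yet routed, and let $\delta=\max\{1,\lfloor T'/(2|K|)\rfloor\}$. Extract from each remaining demand as many pairs of size $\delta$ as possible. There are at most $4|K|$ pairs, and they account for at least $T'/2$ units. Proposition 9 routes at least $T'/4$ units.

After $O(\log T)$ phases, all demand is routed. Let $x^1,\dots,x^R$ be all the vectors found, so that $R=O(\log^2|K|\log T)$. The total flow $x$ satisfies

$$x\le2\sum_tx^t\le2R\max_tx^t.$$

With $\lambda=2R$, the flow $x/\lambda$ respects the capacities, and $g(x/\lambda)\le\sum_tg(x^t)\le R\rho Z^*$. ■

When costs grow at most polynomially, we can scale this flow back up.

**Corollary 11** *In the setting of Theorem 10, suppose that edges are uncapacitated and that, for some constant $p$, $g_a(2z)\le2^pg_a(z)$ for all $a$ and all $z\ge0$. Then we can serve all demands in full at cost at most $(2\lambda)^p\lambda\rho Z^*$.*

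The growth condition holds for the piecewise linear interpolations, at the integers, of the costs $\sigma_a+\xi_ax^\alpha$ with fixed $\alpha\ge1$. The resulting ratio does not depend on the coefficients $\sigma_a$ and $\xi_a$.

## 7 Conclusions

Disaggregation by commodity and segment convexifies each arc cost exactly, but does not account for whether flow can be consolidated on its way to that arc. The nested model addresses this by repeating the forcing constraints within each group of flow. On planar networks, two properties make it effective:

- A flow with one origin can be described by a series-parallel plan of logarithmic height that pays for each arc a logarithmic number of times (Theorem 3).
- A flow with many origins contains a part that passes through a single arc and whose cost per unit is within a logarithmic factor of the average (Theorem 5).

For one commodity with nondecreasing costs and integer data, these properties give an $O(\log^4n\log T)$ approximation in randomized quasi-polynomial time, with no violation of capacities or demands. For undirected planar networks with many origin-destination commodities, they give the bicriteria guarantee of Theorem 10.

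These are worst-case results, and we have not tested the model computationally. Three questions remain open: whether a polylogarithmic ratio is attainable in polynomial time, whether the dependence on $\log T$ can be removed, and whether Theorem 10 extends to directed planar networks.
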